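\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cM{\mathcal{M}}
\def\Var{\mathsf{Var}}
\def\Bias{\mathsf{Bias}}

\begin{document}

\title{A Short Proof of the Risk Bounds for Maximum Likelihood Estimation of Entropy and Power Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiao, Venkat, Han, and Weissman determined the worst case squared error risk of the Maximum Likelihood Estimator (MLE) of the Shannon entropy $H(P)$ and of the power sums $F_\alpha(P)$, $\alpha>0$. We derive their upper and lower bounds from four lemmas, each proved in a few lines. Beyond calculus and the inequalities of Jensen and Cauchy--Schwarz, the only result used is the Efron--Stein inequality. Approximation theory, tail bounds, Poissonization, and negative association are not needed. The bounds obtained hold for every alphabet size $S\ge2$ and sample size $n\ge1$, and they imply the original ones with their explicit constants. The one exception is a term in a lower bound that is false as printed for $\alpha$ near $1$, which we prove in corrected form.
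\end{abstract}

\section{Introduction}

Two basic measures of the randomness of a distribution $P=(p_1,\dots,p_S)$ are its Shannon entropy and its power sum of order $\alpha>0$,
\begin{equation}
H(P)\triangleq-\sum_{i=1}^S p_i\ln p_i,\qquad F_\alpha(P)\triangleq\sum_{i=1}^S p_i^\alpha .
\end{equation}
Given $n$ independent samples from $P$, the MLE of either quantity is its value at the empirical distribution $P_n$. How large can its mean squared error be when $S$ may grow with $n$?

For entropy, Antos and Kontoyiannis~\cite{AK} bounded the variance by the method of bounded differences, and Paninski~\cite{Pan} bounded the bias by $\ln(1+(S-1)/n)$. Jiao, Venkat, Han, and Weissman~\cite[Theorems 1--3]{JVHW} then gave matching upper and lower bounds for $H$ and for all $F_\alpha$. Comparison with the minimax rates~\cite{JVHWminimax,WY} shows that on large alphabets the MLE is suboptimal for $H$ and for $F_\alpha$ with $\alpha<3/2$, $\alpha\ne1$. The proof in~\cite{JVHW} treats the bias as the error of Bernstein polynomial approximation and bounds it by moduli of smoothness. Fukuchi and Sakuma~\cite{FS} follow this route for more general functionals. The closest elementary treatment we know is that of Acharya, Orlitsky, Suresh, and Tyagi~\cite{AOST}, who study the sample complexity of $F_\alpha(P_n)$ under Poisson sampling. For $\alpha<1$, their Lemma~4 already gives the right order of the bias by means of a quadratic minorant.

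This paper gives a short proof of the whole characterization in~\cite[Theorems 1--3]{JVHW}, working directly with the multinomial counts. Table~\ref{tab} compares the two proofs. Most of the saving comes from two observations. First, if a sample is deleted rather than resampled, the Efron--Stein sum can be bounded for every outcome, so the variance requires no binomial computation. Second, a count with mean one is an integer, and this alone bounds its contribution to the bias from below by a multiple of the probability that it is zero. The separate results of~\cite{JVHW} on Dirichlet smoothing are not treated here.

\begin{table}[h]
\centering
\begin{tabular}{|l|p{7.2cm}|p{5.2cm}|}
\hline
Step & Proof in \cite{JVHW} & This paper\\ \hline
Variance & Negative association, Taylor remainders, and Chernoff bounds; a separate resampling argument for $H$ & Delete one sample (Lemma~\ref{lem.var})\\ \hline
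Bias, from above & Classical and Ditzian--Totik moduli of smoothness; Paninski's bound & Jensen's inequality (Lemma~\ref{lem.bias})\\ \hline
Bias, from below & Three estimates based on \cite{BS}, with binomial moments up to order five & One chord (Lemma~\ref{lem.chord})\\ \hline
Terms of order $1/n$ & The van Trees inequality; minimax bounds quoted from \cite{JVHWminimax,WY} & One pair of distributions (Lemma~\ref{lem.two})\\ \hline
\end{tabular}
\caption{The four steps of the proof}
\label{tab}
\end{table}

The tools are classical. Ben-Hamou, Boucheron, and Ohannessian~\cite[Propositions 3.1 and 3.2]{BBO} applied the Efron--Stein inequality to occupancy counts, and Lemma~\ref{lem.var} extends their bound from indicator functions to general summands. The change of measure in Lemma~\ref{lem.bias} is size biasing. It has been applied to $\bE[X\ln X]$ by Jiao and Han~\cite[Theorem 10]{JH} and by Hashino and Tsukuda~\cite{HT}, and for powers the lemma is Lyapunov's moment inequality. Lemma~\ref{lem.two} is Le Cam's two-point method, in a Cauchy--Schwarz form close to that of Brown and Low~\cite{BL}, applied to the family of distributions that Wu and Yang~\cite{WY} used for entropy. The test distribution with atoms of mass $1/n$ is the one used in~\cite{JVHW} for $\alpha<1$.

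Section~\ref{sec.prelim} fixes notation and Section~\ref{sec.main} states the results. Section~\ref{sec.ideas} proves the four lemmas, which Sections~\ref{sec.upper} and~\ref{sec.lower} apply. The Appendix compares our constants with those of~\cite{JVHW}.

\section{Preliminaries}\label{sec.prelim}

Throughout, $S\ge2$, $n\ge1$, and $\cM_S$ is the set of distributions on $\{1,\dots,S\}$. The samples $Z_1,\dots,Z_n$ are i.i.d.\ with law $P\in\cM_S$. Symbol $i$ occurs $X_i\sim\mathsf B(n,p_i)$ times, $\lambda_i\triangleq np_i$, and $P_n=(X_1/n,\dots,X_S/n)$. At most
\[
K\triangleq S\wedge n
\]
of the counts are nonzero. The mean squared error of an estimator is its squared bias plus its variance.

To treat both functionals together, define on $[0,\infty)$
\begin{equation}
f_\alpha(x)\triangleq\frac{x^\alpha-x}{\alpha-1}\quad(\alpha\ne1),\qquad f_1(x)\triangleq x\ln x,
\end{equation}
and let $T_\alpha(P)\triangleq\sum_i f_\alpha(p_i)$ be the negative Tsallis entropy. Then
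\begin{equation}\label{eq.convert}
F_\alpha=1+(\alpha-1)T_\alpha,\qquad H=-T_1 .
\end{equation}
For every $\alpha>0$ we have $f_\alpha(0)=f_\alpha(1)=0$ and $f_\alpha''(x)=\alpha x^{\alpha-2}>0$. Since $f_\alpha(x/n)-n^{-\alpha}f_\alpha(x)$ is linear in $x$,
\begin{equation}\label{eq.bias}
\bE T_\alpha(P_n)-T_\alpha(P)=\frac1{n^\alpha}\sum_{i=1}^S\big(\bE f_\alpha(X_i)-f_\alpha(\lambda_i)\big).
\end{equation}
Every summand is nonnegative by Jensen's inequality.

\emph{Notation:} We write $\wedge$ for minimum, $\vee$ for maximum, and $x_+=x\vee0$. The constants implied by $\asymp$ depend only on $\alpha$. The worst case risks are
\[
R_\alpha(S,n)\triangleq\sup_{P\in\cM_S}\bE_P\big(F_\alpha(P_n)-F_\alpha(P)\big)^2,\qquad
R_H(S,n)\triangleq\sup_{P\in\cM_S}\bE_P\big(H(P_n)-H(P)\big)^2 .
\]

\section{Main results}\label{sec.main}

\subsection{Estimating $F_\alpha(P)$}

\begin{theorem}[Upper bounds]\label{thm.upper}
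The following bounds hold. In each of them the first term bounds the squared bias, and the second the variance, for every $P\in\cM_S$.
\begin{equation}
R_\alpha(S,n)\le
\begin{cases}
\Big(\dfrac{\alpha(\alpha-1)}{2n}\Big)^2+\dfrac{\alpha^2}{4n}, & \alpha\ge2,\\[3mm]
\Big(\dfrac1{n^{\alpha-1}}\wedge\dfrac{(\alpha-1)S^{2-\alpha}}{n}\Big)^2+\dfrac{\alpha^2}{4n}, & 1<\alpha<2,\\[3mm]
\Big(\dfrac S{n^\alpha}\wedge S^{1-\alpha}\Big)^2+\dfrac{K^{2-2\alpha}}n, & 1/2\le\alpha<1,\\[3mm]
\Big(\dfrac S{n^\alpha}\wedge S^{1-\alpha}\Big)^2+\dfrac K{n^{2\alpha}}, & 0<\alpha<1/2.
\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm.lower}
For every $\alpha>0$, $\alpha\ne1$, we have $R_\alpha(S,n)\ge A^2\vee D^2$, where
\begin{equation}
A\triangleq\frac{|2^\alpha-2|}{e}\Big(1-\frac1n\Big)\frac{K-1}{n^\alpha},\qquad
D\triangleq\frac{\alpha\,(3/2)^{1-\alpha}\,|S^{1-\alpha}-1|}{7\sqrt n}.
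\end{equation}
\end{theorem}

For $n\ge2$ we have $A\asymp K/n^\alpha$. For all $n$ we have $D\asymp S^{1-\alpha}/\sqrt n$ if $\alpha<1$, and $D\asymp1/\sqrt n$ if $\alpha>1$. This gives the rates of~\cite{JVHW}.

\begin{corollary}
If $1<\alpha<3/2$, then $\sup_S R_\alpha(S,n)\asymp n^{-2(\alpha-1)}$. If $\alpha\ge3/2$, then $R_\alpha(S,n)\asymp n^{-1}$ uniformly in $S$.
\end{corollary}

\begin{corollary}
For $n\ge S$,
\begin{equation}
R_\alpha(S,n)\asymp\begin{cases}S^2/n^{2\alpha}+S^{2-2\alpha}/n,&1/2<\alpha<1,\\ S^2/n^{2\alpha},&0<\alpha\le1/2.\end{cases}
\end{equation}
\end{corollary}

For $\alpha>1$, the proofs of the upper bounds that do not involve $S$ apply unchanged to a countably infinite alphabet. The first corollary therefore covers $S=\infty$ as well.

\subsection{Estimating $H(P)$}

As in~\cite{JVHW}, the Miller--Madow estimator is $H(P_n)+(S-1)/(2n)$. Let $R_{\mathrm{MM}}(S,n)$ be its worst case risk over $\cM_S$.

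\begin{theorem}\label{thm.entropy}
We have
\begin{align}
R_H(S,n)&\le\ln^2\Big(1+\frac{S-1}n\Big)+\frac{(\ln n)^2\wedge(1+\ln S)^2}{n},\label{eq.Hupper}\\
R_H(S,n)&\ge\Big(\Big(1-\frac1n\Big)\frac{K-1}{2n}\Big)^2\vee\frac{\ln^2S}{49n},\label{eq.Hlower}\\
R_{\mathrm{MM}}(S,n)&\ge\Big(\frac{S-1}{2n}\Big)^2\vee\frac{\ln^2S}{49n}.\label{eq.MM}
\end{align}
The two terms of \eqref{eq.Hupper} bound the squared bias and the variance, respectively.
\end{theorem}

\begin{corollary}
For $n\ge S$, we have $R_H(S,n)\asymp S^2/n^2+(\ln^2S)/n$.
\end{corollary}

\section{Fundamental ideas of the proof}\label{sec.ideas}

\subsection{Variance}

We use the following form of the Efron--Stein inequality~\cite[Theorem 3.1]{BLM}. Let $G,G_1,\dots,G_n$ be square integrable functions of independent random variables $Z_1,\dots,Z_n$, where $G_j$ does not depend on $Z_j$. Then $\Var(G)\le\sum_j\bE(G-G_j)^2$.

\begin{lemma}\label{lem.var}
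Let $g\colon\{0,\dots,n\}\to\mathbb R$ and $d(k)\triangleq g(k)-g(k-1)$. For every $c\in\mathbb R$,
\begin{equation}\label{eq.var}
\Var\Big(\sum_i g(X_i)\Big)\le\bE\sum_{i:X_i>0}X_i\big(d(X_i)-c\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $G=\sum_i g(X_i)$, and let $G_j$ be $c$ plus the same sum computed with $Z_j$ deleted from the sample. If $Z_j=i$, then $G-G_j=d(X_i)-c$. This happens for exactly $X_i$ indices $j$.
\end{proof}

\subsection{Bias}

\begin{lemma}\label{lem.bias}
Let $X\sim\mathsf B(n,p)$ with $\lambda=np>0$, and let $\ell$ be concave on $(0,\infty)$. With the convention $0\cdot\ell(0)=0$,
\begin{equation}
\bE[X\ell(X)]\le\lambda\,\ell(\lambda+1-p).
\end{equation}
\end{lemma}

\begin{proof}
The weights $k\,\bP(X=k)/\lambda$, $k\ge1$, form a probability distribution with mean $\bE X^2/\lambda=\lambda+1-p$. Apply Jensen's inequality to it.
\end{proof}

\subsection{Lower bounds}

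The first lower bound concerns one summand of \eqref{eq.bias} with $\lambda_i=1$.

\begin{lemma}\label{lem.chord}
If $X\sim\mathsf B(n,1/n)$ and $\alpha>0$, then
\begin{equation}
\bE f_\alpha(X)\ge f_\alpha(2)\,\bP(X=0)\ge\frac{f_\alpha(2)}e\Big(1-\frac1n\Big).
\end{equation}
\end{lemma}

\begin{proof}
For integers $k\ge0$ we have $f_\alpha(k)\ge f_\alpha(2)(k-1)_+$. This is an equality for $k=0,1,2$, and follows from convexity for $k>2$. Moreover $f_\alpha(2)>0$, and
\[
\bE(X-1)_+=\bE(X-1)+\bP(X=0)=\bP(X=0)=(1-1/n)^n\ge(1-1/n)/e.\qedhere
\]
\end{proof}

The second lower bound applies to all estimators.

\begin{lemma}\label{lem.two}
Let $\alpha>0$, and let $\hat T$ be any estimator of $T_\alpha(P)$, with worst case mean squared error $R$ over $\cM_S$. Then
\begin{equation}
\sqrt R\ge\frac L{7\sqrt n},\qquad\text{where } L\triangleq\alpha\Big(\frac32\Big)^{1-\alpha}\int_{1/S}^1u^{\alpha-2}\,du .
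\end{equation}
\end{lemma}

\begin{proof}
Let $Q_t=(1-t,\frac t{S-1},\dots,\frac t{S-1})$ and $\theta(t)=T_\alpha(Q_t)$. For $0<t\le1/3$ we have $\frac t{S-1}\le\frac2{3S}$ and $1-t\ge\frac23$. Since $f_\alpha'$ is increasing,
\[
-\theta'(t)=f_\alpha'(1-t)-f_\alpha'\Big(\frac t{S-1}\Big)\ge f_\alpha'\Big(\frac23\Big)-f_\alpha'\Big(\frac2{3S}\Big)=L .
\]
Take $t_0=1/3$ and $t_1=(1-n^{-1/2})/3$, and write $\bE_0,\bE_1$ for the corresponding expectations. The likelihood ratio $\Lambda=dQ_{t_1}^{\otimes n}/dQ_{t_0}^{\otimes n}$ satisfies
\[
\bE_0\Lambda^2=\Big(1+\frac{(t_0-t_1)^2}{t_0(1-t_0)}\Big)^n=\Big(1+\frac1{2n}\Big)^n\le e^{1/2}.
\]
By the triangle and Cauchy--Schwarz inequalities,
\[
\frac L{3\sqrt n}\le\theta(t_1)-\theta(t_0)\le\bE_1|\hat T-\theta(t_1)|+\bE_0\big[\Lambda\,|\hat T-\theta(t_0)|\big]\le(1+e^{1/4})\sqrt R\le\frac73\sqrt R.\qedhere
\]
\end{proof}

\section{Proofs of the upper bounds}\label{sec.upper}

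We prove Theorem~\ref{thm.upper} and \eqref{eq.Hupper}. Symbols with $p_i=0$ contribute nothing and are left out of all sums.

\subsection{Bounding the bias}

The bias of $F_\alpha(P_n)$ equals $n^{-\alpha}\sum_i(\bE X_i^\alpha-\lambda_i^\alpha)$.

\subsubsection{$\alpha\ge2$}
The second derivative of $x^\alpha$ on $[0,1]$ lies in $[0,\alpha(\alpha-1)]$. By Taylor's formula,
\[
0\le\Bias(F_\alpha(P_n))\le\frac{\alpha(\alpha-1)}2\sum_i\frac{p_i(1-p_i)}n\le\frac{\alpha(\alpha-1)}{2n}.
\]

\subsubsection{$1<\alpha<2$}
The function $\ell(x)=x^{\alpha-1}$ is increasing, concave, and subadditive. Lemma~\ref{lem.bias} gives
\[
0\le\bE X_i^\alpha-\lambda_i^\alpha\le\lambda_i\big((\lambda_i+1)^{\alpha-1}-\lambda_i^{\alpha-1}\big)\le\lambda_i\wedge(\alpha-1)\lambda_i^{\alpha-1}.
\]
Sum over $i$, using $\sum_i\lambda_i=n$ and $\sum_i\lambda_i^{\alpha-1}\le S(n/S)^{\alpha-1}$, and divide by $n^\alpha$.

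\subsubsection{$0<\alpha<1$}
Lemma~\ref{lem.bias} with $\ell(x)=-x^{\alpha-1}$ gives
\[
\lambda_i^\alpha\ge\bE X_i^\alpha\ge\lambda_i(\lambda_i+1)^{\alpha-1}=(\lambda_i+1)^\alpha-(\lambda_i+1)^{\alpha-1}\ge\lambda_i^\alpha-1 .
\]
Hence the absolute bias is at most $S/n^\alpha$. It is also at most $S^{1-\alpha}$, because $0\le F_\alpha\le S^{1-\alpha}$ on $\cM_S$.

\subsubsection{Entropy}
Use \eqref{eq.bias}, then Lemma~\ref{lem.bias} with $\ell=\ln$, and then Jensen's inequality with weights $p_i$:
\[
0\le H(P)-\bE H(P_n)\le\sum_ip_i\ln\Big(1+\frac{1-p_i}{np_i}\Big)\le\ln\Big(1+\frac{S-1}n\Big).
\]

\subsection{Bounding the variance}

In each case we bound the sum on the right of \eqref{eq.var} for every outcome. Let $m\le K$ be its number of terms, and recall that $\sum_iX_i=n$. For power sums take $g(k)=k^\alpha$, so that $F_\alpha(P_n)=n^{-\alpha}\sum_ig(X_i)$.

\subsubsection{$\alpha>1$}
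Here $0\le d(k)\le\alpha n^{\alpha-1}$. With $c=\alpha n^{\alpha-1}/2$ the sum is at most $nc^2$. Thus $\Var(F_\alpha(P_n))\le\alpha^2/(4n)$.

\subsubsection{$0<\alpha<1$}
Since $(k-1)^\alpha\ge(k-1)k^{\alpha-1}$, we have $0\le d(k)\le k^{\alpha-1}$. With $c=0$,
\[
\Var(F_\alpha(P_n))\le\frac1{n^{2\alpha}}\,\bE\sum_{i:X_i>0}X_i^{2\alpha-1}.
\]
If $\alpha<1/2$, each term is at most $1$, so the sum is at most $K$. If $\alpha\ge1/2$, concavity bounds the sum by $m(n/m)^{2\alpha-1}\le K^{2-2\alpha}n^{2\alpha-1}$.

\subsubsection{Entropy}
Take $g(k)=k\ln k$, so that $H(P_n)=\ln n-\frac1n\sum_ig(X_i)$. We have $d(1)=0$, and $d(k)=\ln k+(k-1)\ln\frac k{k-1}$ for $k\ge2$. Hence
\[
\ln k\le d(k)\le1+\ln k .
\]
Also $d(k)\le2\ln k$, with equality for $k=1,2$, and because $1\le\ln k$ for $k\ge3$. The choice $c=\ln n$ therefore gives $|d(k)-c|\le\ln n$ and $\Var(H(P_n))\le(\ln n)^2/n$. The choice $c=1+\ln n$ gives
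\[
\Var(H(P_n))\le\frac1n\,\bE\sum_{i:X_i>0}\frac{X_i}n\Big(1+\ln\frac n{X_i}\Big)^2\le\frac{\bE(1+\ln m)^2}n\le\frac{(1+\ln S)^2}n .
\]
The middle step is Jensen's inequality with weights $X_i/n$ for the function $(1+\ln t)^2$, whose second derivative $-2t^{-2}\ln t$ is nonpositive on $[1,\infty)$. \hfill$\square$

\section{Proofs of the lower bounds}\label{sec.lower}

Let $W\in\cM_S$ give mass $1/n$ to each of $K-1$ symbols, and the remaining mass to one further symbol. In \eqref{eq.bias}, apply Lemma~\ref{lem.chord} to those $K-1$ summands and drop the others. For every $\alpha>0$ this gives
\begin{equation}\label{eq.W}
\bE_WT_\alpha(P_n)-T_\alpha(W)\ge\frac{f_\alpha(2)}e\Big(1-\frac1n\Big)\frac{K-1}{n^\alpha}.
\end{equation}

\subsection{Lower bounds for $F_\alpha(P)$}

By \eqref{eq.convert}, errors for $F_\alpha$ are $\alpha-1$ times errors for $T_\alpha$. Since $|\alpha-1|f_\alpha(2)=|2^\alpha-2|$, inequality \eqref{eq.W} gives $R_\alpha\ge A^2$. Since $|\alpha-1|\int_{1/S}^1u^{\alpha-2}du=|S^{1-\alpha}-1|$, Lemma~\ref{lem.two} gives $R_\alpha\ge D^2$. This proves Theorem~\ref{thm.lower}. \hfill$\square$

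\subsection{Lower bounds for $H(P)$}

For $\alpha=1$ we have $f_1(2)/e=(\ln4)/e>1/2$ and $L=\ln S$. So \eqref{eq.W} and Lemma~\ref{lem.two} give \eqref{eq.Hlower}. Lemma~\ref{lem.two} also applies to the Miller--Madow estimator, whose error at a point mass is exactly $(S-1)/(2n)$. This gives \eqref{eq.MM}. The risk is continuous in $P$, so the same bounds hold for the supremum over distributions of full support. The proof of Theorem~\ref{thm.entropy} is complete. \hfill$\square$

\appendix[Comparison with the constants of the original statements]

We check that Theorems~\ref{thm.upper}--\ref{thm.entropy} imply the theorems with the same numbers in~\cite{JVHW}, with one necessary correction. Nothing above depends on this appendix.

\subsection{Upper bounds}

The variance terms of~\cite[Theorem 1]{JVHW} equal ours for $\alpha>1$. They exceed $10S^{2-2\alpha}/n$ for $1/2\le\alpha<1$, and $10S/n^{2\alpha}$ for $\alpha<1/2$. The bias terms agree for $\alpha\ge2$. In the other cases, the bias bounds stated there are
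\[
\frac{3S^{1-\alpha/2}}{2n^{\alpha/2}}\wedge\frac{5S}{2n^\alpha}\quad(0<\alpha<1),\qquad
\frac4{n^{\alpha-1}}\wedge\frac{3S^{1-\alpha/2}}{n^{\alpha/2}}\wedge\frac{5S\omega}2\quad(1<\alpha<2).
\]
Here $\omega$ is the supremum of $|(x-h)^\alpha-2x^\alpha+(x+h)^\alpha|$ over $x\pm h\in[0,1]$ with $0\le h\le\sqrt{x(1-x)/n}$.

In both ranges our bias bound is the minimum of two numbers whose geometric mean is at most $S^{1-\alpha/2}/n^{\alpha/2}$. Only the term with $\omega$ needs a further check. Take $x=1/(S\wedge(n+1))$ and $h=\sqrt{x(1-x)/n}$, so that $h\le x\le1/2$. Since $u^{\alpha-2}$ is convex,
\[
\omega\ge\alpha(\alpha-1)\int_{-h}^h(h-|s|)(x+s)^{\alpha-2}ds\ge\alpha(\alpha-1)h^2x^{\alpha-2}\ge\frac{(\alpha-1)S^{1-\alpha}}{2n}.
\]
Thus $5S\omega/2\ge(\alpha-1)S^{2-\alpha}/n$, as required.

The upper bound of~\cite[Theorem 3]{JVHW} is \eqref{eq.Hupper} with $2(3+\ln S)^2$ in place of $(1+\ln S)^2$.

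\subsection{Lower bounds for $F_\alpha(P)$}

Part 1 of~\cite[Theorem 2]{JVHW} states that $R_\alpha\ge C_\alpha/n$ for $\alpha\ge3/2$. It follows from $R_\alpha\ge D^2$. Part 2 states that $\liminf_n n^{2(\alpha-1)}R_\alpha(cn,n)>0$ for $1<\alpha<3/2$ and $c>0$. It follows from $R_\alpha\ge A^2$.

Now let $\alpha<1$ and $n\ge S$, and put
\[
A_0=\frac{\alpha(1-\alpha)}6\Big(1-\frac1n\Big)\frac{S-1}{n^\alpha}.
\]
Since $2-2^\alpha\ge1-\alpha$, we have $A\ge A_0$. This gives Part 4, which states that $R_\alpha\ge A_0^2$ for $\alpha<1/2$. Part 3 states, for $1/2\le\alpha<1$, that
\begin{equation}\label{eq.part3}
R_\alpha\ge\frac{A_0^2}2+\frac{\alpha^2\beta^2}{64en}-\frac12e^{-n/4}S^{2-2\alpha},\qquad\beta=a-b-\epsilon(a+b),
\end{equation}
where $a=(2(S-1))^{1-\alpha}$, $b=2^{-\alpha}$, and $\epsilon=(1-\alpha)/(4n)$.

\begin{remark}
As printed, \eqref{eq.part3} is false for $\alpha$ near $1$. Fix $S=2$ and $n=100$, and let $\alpha\uparrow1$. The left side tends to $0$, since $1\le F_\alpha\le2^{1-\alpha}$. But $\beta\to1/2$, so the right side tends to $1/(25600e)-e^{-25}/2>0$. The rates in~\cite{JVHW} are not affected.
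\end{remark}

We show that \eqref{eq.part3} always holds with $b=2^{1-\alpha}$, and that it holds as printed whenever $S^{1-\alpha}\ge5$. Put $\gamma=2^{1-\alpha}(S^{1-\alpha}-1)$. Since $(3/4)^{2-2\alpha}\ge3/4$,
\[
R_\alpha\ge\frac{A^2+D^2}2\ge\frac{A_0^2}2+\frac{\alpha^2\gamma^2}{131n}.
\]
As $131\cdot(9/8)^2<64e$, it suffices to show that $|\beta|\le9\gamma/8$.

If $b=2^{1-\alpha}$, write $\beta=(1-\epsilon)(a-b)-2\epsilon b$. This is a difference of two numbers in $[0,\gamma]$, because $2\epsilon\le(1-\alpha)\ln S\le S^{1-\alpha}-1$. Hence $|\beta|\le\gamma$.

If $b=2^{-\alpha}$, then $a\ge2b$ and $\epsilon\le1/8$, so $0\le\beta\le2^{1-\alpha}(S^{1-\alpha}-1/2)$. This is at most $9\gamma/8$ when $S^{1-\alpha}\ge5$.

\subsection{Lower bounds for $H(P)$}

Let $n\ge15S$, $u=(S-1)/n$, and $\delta=S^2/(20n^2)-1/(12n^2)$. The lower bounds of~\cite[Theorem 3]{JVHW} state that, for a universal $c>0$,
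\[
R_H\ge\frac12\Big(\frac u2+\delta\Big)^2+c\,\frac{\ln^2S}n,\qquad R_{\mathrm{MM}}\ge\frac{\delta^2}2+c\,\frac{\ln^2S}n .
\]
Here $0\le\delta\le S/(300n)\le u/150$, so both first terms are at most $0.13u^2$. Since $n\ge30$, inequalities \eqref{eq.Hlower} and \eqref{eq.MM} show that both risks are at least
\[
\frac23\Big(\frac{29u}{60}\Big)^2+\frac13\cdot\frac{\ln^2S}{49n}\ge0.15u^2+\frac{\ln^2S}{147n}.
\]
Both statements therefore hold with $c=1/147$.

\begin{thebibliography}{99}

\bibitem{AK} A.~Antos and I.~Kontoyiannis, ``Convergence properties of functional estimates for discrete distributions,'' \emph{Random Structures Algorithms}, vol.~19, pp.~163--193, 2001.

\bibitem{Pan} L.~Paninski, ``Estimation of entropy and mutual information,'' \emph{Neural Computation}, vol.~15, pp.~1191--1253, 2003.

\bibitem{JVHW} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman, ``Maximum likelihood estimation of functionals of discrete distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017. arXiv:1406.6959.

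\bibitem{JVHWminimax} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman, ``Minimax estimation of functionals of discrete distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015. arXiv:1406.6956.

\bibitem{WY} Y.~Wu and P.~Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016. arXiv:1407.0381.

\bibitem{FS} K.~Fukuchi and J.~Sakuma, ``Minimax optimal additive functional estimation with discrete distribution,'' arXiv:1812.00001.

\bibitem{AOST} J.~Acharya, A.~Orlitsky, A.~T. Suresh, and H.~Tyagi, ``Estimating R\'enyi entropy of discrete distributions,'' arXiv:1408.1000.

\bibitem{BS} D.~Braess and T.~Sauer, ``Bernstein polynomials and learning theory,'' \emph{J. Approx. Theory}, vol.~128, pp.~187--206, 2004.

\bibitem{BBO} A.~Ben-Hamou, S.~Boucheron, and M.~I. Ohannessian, ``Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications,'' \emph{Bernoulli}, vol.~23, pp.~249--287, 2017.

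\bibitem{JH} J.~Jiao and Y.~Han, ``Bias correction with jackknife, bootstrap, and Taylor series,'' arXiv:1709.06183.

\bibitem{HT} T.~Hashino and K.~Tsukuda, ``Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model,'' arXiv:2607.27721.

\bibitem{BL} L.~D. Brown and M.~G. Low, ``A constrained risk inequality with applications to nonparametric functional estimation,'' \emph{Ann. Statist.}, vol.~24, pp.~2524--2535, 1996.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\end{thebibliography}

\end{document}
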